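# The cost of routing first and protecting later with directed cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study survivable networks that are designed hierarchically: the demands are routed first, and slack is placed on directed cycles afterwards. Failures are of single links, and only installed capacity has a cost. We show that the hierarchical scheme of Atamtürk and Rajan costs at most 3 times the integrated optimum, that changing one constraint lowers this factor to 2, and that both factors are tight. Our main result concerns routing tables, which fix a splittable route for every pair of nodes before the demands are known. For continuous capacities and symmetric demands, every network has a table whose cost is always within a factor

$$\rho=1+\frac{1}{2(\exp(1/2)-1)}\approx 1.7707$$

of the integrated optimum. No smaller constant holds for all networks. Our proof that the table exists does not give a polynomial-time algorithm.

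## 1 Introduction

A network that must carry its traffic after a link failure needs working capacity for the traffic and spare capacity for rerouting it. Grover and Stamatelakis [5] place the spare capacity on preconfigured undirected cycles. Atamtürk and Rajan [2] use directed cycles; see also [10]. They compare a hierarchical approach, which routes the demands with no regard for failures, with an integrated approach, which chooses routes and cycles together. On their random instances, integration saves about 10%.

Here we ask how large this saving can be, and how much of it can be recovered by routing differently while still routing first. Table 1 gives the answers. Each entry is the exact supremum of the ratio of the hierarchical cost to the integrated optimum.

| First stage | Demands | Capacities | Ratio |
|---|---|---|---|
| Network design model used in [2] | arbitrary | integer or continuous | 3 |
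| Same, with opposite flows added together | arbitrary or symmetric | integer or continuous | 2 |
| Best routing table | symmetric | continuous | $\rho\approx1.7707$ |

*Table 1: The cost of routing first*

With continuous capacities, the second row is shortest-path routing. So a table that never sees the demands can have a strictly better guarantee than shortest paths.

The closest earlier work we know is by Chekuri et al. [3], on an undirected model in which every link has its own backup path. They show that a first-stage network, together with an optimal design, is a feasible fractional backup network. This gives a factor of 3 for the fractional version of their model, and they obtain a logarithmic factor when backup paths cannot be split. Our Lemma 3.1 adapts their idea to directed cycles. Routing tables have been studied under the name of oblivious routing, for congestion and for unprotected network design, where logarithmic losses are typical [4, 6, 9]. We know of no earlier table with a guarantee below 2 for working plus spare capacity, and of no lower bound for such tables.

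Our proof uses Seymour's theorem on sums of circuits [11] and a minimax argument that is standard in oblivious routing. The way we repair deficient cuts resembles the treatment of narrow cuts in [1].

Section 2 states the models, and Section 3 proves the first two rows of Table 1. Section 4 proves the existence of the table, and Section 5 gives the matching lower bound. Section 6 lists open questions.

## 2 Designing survivable networks in two stages

### 2.1 Integrated approach

A *network* is a simple 2-edge-connected graph $G=(N,E)$ with unit capacity costs $h\in\mathbb R_+^E$. Each edge $e=[ij]$ has two arcs, $(ij)$ and $(ji)$. Each ordered pair $k=(s,t)$ of nodes is a commodity with demand $d_{st}\ge0$. The demands are *symmetric* if $d_{st}=d_{ts}$ for all pairs.

A *routing* gives each commodity an acyclic flow $x^k$ that meets its demand. We identify it with its total flow $f_{ij}=\sum_kx^k_{ij}$. Let $z_c\ge0$ be the slack on a directed cycle $c$ with at least three arcs, and let $\bar z_{ij}$ be the total slack of the cycles that contain $(ij)$. The cost of protecting $f$ is

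$$\operatorname{cost}(f)=\min\ h\cdot y$$

subject to

$$f_{ij}\le \bar z_{ji}\qquad\text{for every arc }(ij),\tag{1}$$

$$f_{ij}+\bar z_{ij}\le y_e\qquad\text{for every arc }(ij),\ e=[ij].\tag{2}$$

Constraints (1) let the flow on a failed arc travel around the cycles that contain the reverse arc. Constraints (2) provide capacity for flow and slack. The capacities $y$ are either all integer or all continuous.

The integrated optimum is $\mathrm{OPT}=\min_f\operatorname{cost}(f)$. This is the model (RFC) of [2] with zero routing costs. Note that (1) and (2) imply

$$f_{ij}+f_{ji}\le y_e.\tag{3}$$

### 2.2 Hierarchical approaches

A hierarchical approach selects $f$ first and then pays $\operatorname{cost}(f)$. We consider three ways to select $f$.

* (NDP), the first stage of [2], minimizes $h\cdot w$ over routings $f$ and capacities $w$ with $\max\{f_{ij},f_{ji}\}\le w_e$.
* (HDP), its half-duplex variant, requires $f_{ij}+f_{ji}\le w_e$ instead.
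* A *routing table* fixes an acyclic unit flow for every commodity, depending on $G$ and $h$ only. The routing is obtained by multiplying these flows by the demands.

In the first two, $w$ is integer if $y$ is. By (3), the capacity paid for in the first stage is included in $\operatorname{cost}(f)$.

## 3 Bounds for arbitrary demands

The difference between two routings of a commodity is a circulation. We use it to transfer protection from one routing to the other.

**Lemma 3.1.** *Let $(f^*,z^*,y^*)$ satisfy (1) and (2), and let $f$ be another routing of the same demands. Then $f$ can be protected within the capacities $y^*_e+f_{ij}+f_{ji}$.*

*Proof.* For each commodity $k$, put $\psi^k_{ij}=(x^k_{ij}-x^k_{ji}-x^{*k}_{ij}+x^{*k}_{ji})^+$. This circulation never uses both arcs of an edge, so it is a nonnegative combination of directed cycles with at least three arcs. Add the reverses of these cycles to $z^*$, for all $k$, and call the result $z$.

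Since $x^k$ is acyclic, $x^k_{ij}\le x^{*k}_{ij}+\psi^k_{ij}$. Hence $\bar z_{ji}\ge f^*_{ij}+\sum_k\psi^k_{ij}\ge f_{ij}$. Also $\psi^k_{ji}\le x^k_{ji}+x^{*k}_{ij}$, so

$$f_{ij}+\bar z_{ij}\le f_{ij}+\bar z^*_{ij}+f_{ji}+f^*_{ij}\le y^*_e+f_{ij}+f_{ji}.\qquad\square$$

**Theorem 3.2.** *With either integer or continuous capacities, an optimal routing of (NDP) costs at most $3\,\mathrm{OPT}$, and an optimal routing of (HDP) costs at most $2\,\mathrm{OPT}$. Neither factor can be lowered, even for planar networks. The second is tight even for symmetric demands.*

*Proof.* By (3), an optimal integrated solution is feasible for both first stages, so $h\cdot w\le\mathrm{OPT}$. By Lemma 3.1, the capacities $y^*+2w$ suffice for (NDP), and $y^*+w$ suffice for (HDP).

For tightness, take a ring with nodes $p_1,m_1,q_1,\dots,p_n,m_n,q_n$, where $n\ge3$, and a hub $o$. The edges $[p_im_i]$ and $[m_iq_i]$ are free. The *rim* edges $[q_ip_{i+1}]$ cost 1, with indices taken modulo $n$. The *spokes* $[om_i]$ cost $\xi$.

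For (NDP), let $\xi=1-2/n$ and put a unit demand along each forward arc of the ring. Direct routing, with unit slack on the reverse ring, shows that $\mathrm{OPT}\le n$.

Give length $1-1/n$ to the forward rim arcs, $1/n$ to the backward rim arcs, $\xi/2$ to the spoke arcs, and 0 to the others. The two lengths of an edge add up to its cost, so $h\cdot w$ is at least the total length of the flow. The unique shortest path from $q_i$ to $p_{i+1}$ is $q_i\,m_i\,o\,m_{i+1}\,p_{i+1}$, of length $\xi$. The other demands have unique paths of length 0. Routing on these paths attains the bound $h\cdot w=n\xi$ with integer $w$, so it is the only optimal routing.

This routing sends one unit each way on every spoke and every free edge. By (3), each spoke needs capacity 2. A cycle containing $(q_im_i)$ must enter $q_i$ by the rim, so each rim edge needs capacity 1. The cost is at least $2\xi n+n=3n-4$.

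For (HDP), let $\xi=1/2-1/n$ and put unit demands along both arcs of every ring edge. Now $\mathrm{OPT}\le2n$. The first stage uses the shortest paths with respect to $h$, which again avoid the rim. Two units flow each way on every spoke and every free edge. The cost is at least $4\xi n+2n=4n-4$. $\square$

## 4 A best possible routing table

From now on, capacities are continuous and demands are symmetric. Put

$$\gamma=\frac{\exp(1/2)}{\exp(1/2)-1},\qquad\text{so that}\qquad 2\ln\frac{\gamma}{\gamma-1}=1,\qquad\rho=\frac{\gamma+1}{2}.$$

**Theorem 4.1.** *Let capacities be continuous. Every network has a routing table such that $\operatorname{cost}(f)\le\rho\,\mathrm{OPT}$ for all symmetric demands.*

### 4.1 Sums of cycles

Let $K\subseteq\mathbb R_+^E$ be the cone generated by the incidence vectors of the undirected cycles of $G$. Define the *load* of a routing by $F_e=(f_{ij}+f_{ji})/2$. Then

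$$\operatorname{cost}(f)\ \ge\ \min\{h\cdot(F+u):\ u\in K,\ u\ge F\},\tag{4}$$

with equality if $f_{ij}=f_{ji}$ for all arcs. For the inequality, take $u_e=(\bar z_{ij}+\bar z_{ji})/2$ and average (1) and (2) over the two arcs of $e$. For the equality, use each cycle of $u$ in both directions.

Let $\delta(S)$ be the set of edges with exactly one end in $S\subseteq N$. Seymour [11] proved that a nonnegative vector $u$ lies in $K$ if and only if $u_e\le u(\delta(S)\setminus e)$ whenever $e\in\delta(S)$. We need the following known form with bounds, and we include its short derivation.

**Lemma 4.2.** *Suppose that $0\le l\le b$, and that $l_e\le b(\delta(S)\setminus e)$ whenever $e\in\delta(S)$. Then some $u\in K$ satisfies $l\le u\le b$.*

*Proof.* Among the vectors $u$ with $l\le u\le b$ that satisfy the hypothesis in place of $b$, choose one of least sum. If $u\notin K$, then $u_g>u(\delta(T)\setminus g)$ for some $T$ and some $g\in\delta(T)$. Lower $u_g$ to $u(\delta(T)\setminus g)$, which is at least $l_g$, and call the result $u'$.

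Only the conditions for a cut $\delta(S)$ containing $g$ and an edge $e\ne g$ are affected. If $e\in\delta(T)$, then $u'(\delta(S)\setminus e)\ge u'_g\ge u_e\ge l_e$. Otherwise $\delta(S\triangle T)$ contains $e$ but not $g$, and

$$l_e\le u(\delta(S\triangle T)\setminus e)\le u(\delta(S)\setminus\{e,g\})+u(\delta(T)\setminus g)=u'(\delta(S)\setminus e).$$

This contradicts the choice of $u$. $\square$

Fix two nodes $s$ and $t$. For an acyclic $s$–$t$ flow, we write $x_e$ for the amount on edge $e$. For $x\in\mathbb R_+^E$ and an $s$–$t$ path $P$, define

$$\Phi(x,P)=h\cdot x+\min\{h\cdot u:\ u\in K,\ u_e\ge x_e\text{ for all }e\notin P\}.$$

This is the cost of carrying $x$ and of protecting the part of it that lies outside $P$. Theorem 4.1 follows from a statement about one pair of nodes.

**Theorem 4.3.** *There is an acyclic unit $s$–$t$ flow $x$ such that $\Phi(x,P)\le\gamma\,h(P)$ for every $s$–$t$ path $P$.*

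*Proof of Theorem 4.1.* For each unordered pair $\{s,t\}$, put this flow $x^{st}$ and its reverse in the table. For each $s$–$t$ path $P$, let $u^P$ attain the minimum in $\Phi(x^{st},P)$.

Take an optimal integrated solution. Its load is $F^*=\sum_P\mu_P\chi^P$, where $\chi^P$ is the incidence vector of $P$ and the weights $\mu_P\ge0$ of the paths between $s$ and $t$ add up to $d_{st}$. By (4), some $u^*\in K$ with $u^*\ge F^*$ satisfies

$$\mathrm{OPT}\ge h\cdot F^*+h\cdot u^*\ge2\,h\cdot F^*.$$

Since $x^{st}\le\chi^P+u^P$ for every $s$–$t$ path $P$, the vector $u^*+\sum_P\mu_Pu^P\in K$ dominates the load of the table. By the equality case of (4),

$$\operatorname{cost}(f)\le h\cdot u^*+\gamma\,h\cdot F^*\le\mathrm{OPT}+\frac{\gamma-1}{2}\,\mathrm{OPT}=\rho\,\mathrm{OPT}.\qquad\square$$

### 4.2 Repairing the cuts of a flow

We first explain the simplest case. In a unit flow, the edges of an $s$–$t$ cut other than $e$ carry at least $1-x_e$. If $x_e\le1/2$, this is enough for the cut condition of $e$. Otherwise up to $2x_e-1$ is missing, and we supply it along a part of $P$.

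Let $x$ be an acyclic $s$–$t$ flow of value $v\le1$, and let $\varphi_i$ be the flow entering node $i$. Call an edge *heavy* if $x_e>1/2$. A *marking* of $x$ is a set $M$ consisting of $s$, $t$, all nodes with $\varphi_i>1/2$, and any subset of the nodes with $\varphi_i=1/2$. Both ends of a heavy edge are marked.

Write $i\preceq i'$ if $i'$ can be reached from $i$ along arcs of positive flow. In a path decomposition of $x$, a heavy edge shares a path with every other heavy edge and with every marked node, because $v\le1$. So the heavy edges are linearly ordered as $e_1,\dots,e_q$. Every marked node $i$ has a unique *level* $\operatorname{lev}(i)\in\{0,\dots,q\}$ such that

$$\operatorname{head}(e_j)\preceq i\ \text{ for }j\le\operatorname{lev}(i),\qquad i\preceq\operatorname{tail}(e_j)\ \text{ for }j>\operatorname{lev}(i).$$

The nodes $s$ and $t$ have levels $0$ and $q$, and $e_j$ joins levels $j-1$ and $j$.

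The marked nodes divide a path $P$ into *segments*, which we direct from $s$ to $t$. A segment $\sigma$ from $a$ to $b$ *bypasses* $e_j$ if $\operatorname{lev}(a)<j\le\operatorname{lev}(b)$ and $\sigma$ is not the edge $e_j$. A segment that contains a heavy edge consists of that edge alone and bypasses nothing.

Let $r(\sigma)$ be the largest value of $2x_e-1$ over the edges $e$ that $\sigma$ bypasses, or 0 if there are none. Define $r^{P,M}\in[0,1]^E$ to equal $r(\sigma)$ on the edges of each segment $\sigma$, and 0 outside $P$.

**Lemma 4.4.** *If $v=1$, then $\Phi(x,P)\le2\,h\cdot x+h\cdot r^{P,M}$ for every marking $M$.*

*Proof.* By Lemma 4.2, it suffices to show that $(x+r^{P,M})(\delta(S)\setminus e)\ge x_e$ for every $e\in\delta(S)\setminus P$. If $S$ does not separate $s$ from $t$, every flow path through $e$ crosses $\delta(S)$ again, and we are done. So let $s\in S$ and $t\notin S$. Then $x(\delta(S)\setminus e)\ge1-x_e$, and we may assume that $e$ is heavy.

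The levels along $P$ start at 0 and end at $q$, so some segment, say from $a$ to $b$, bypasses $e$. If this segment meets $\delta(S)$, it supplies the missing $2x_e-1$. Otherwise $a\notin S$ or $b\in S$.

Suppose that $a\notin S$. Then $a\ne s,t$, so $\varphi_a\ge1/2$. A flow path through both $a$ and $e$ crosses $\delta(S)$ before it uses $e$. By parity, it crosses at least three times. Hence every flow path $Q$ satisfies

$$|Q\cap(\delta(S)\setminus e)|\ \ge\ \mathbf 1[e\in Q]+2\cdot\mathbf 1[a\in Q]-1.$$

Averaging gives $x(\delta(S)\setminus e)\ge x_e+2\varphi_a-1\ge x_e$. The case $b\in S$ is symmetric. $\square$

### 4.3 Choosing the flow

Next, we associate with every capacity vector $\kappa\in\mathbb R_+^E$ a flow whose edges are heavy only when they have to be. Let $v$ be the smaller of 1 and the maximum $s$–$t$ flow value under $\kappa$. Let $\beta_e$ be the maximum flow value under $\kappa$ in $G-e$, and put

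$$\kappa'_e=\min\{\kappa_e,\ \max\{1/2,\ v-\beta_e\}\}.$$

Every $s$–$t$ cut has $\kappa'$-capacity at least $v$. This is clear if none of its edges was reduced. If only $e$ was reduced, the capacity is at least $(v-\beta_e)+\beta_e$. If two edges were reduced, it is at least 1.

Let $x(\kappa)$ be the flow of value $v$ within $\kappa'$ that has the least Euclidean norm. It is unique and acyclic. The feasible flows form a nonempty polytope with a fixed constraint matrix and a right-hand side that is continuous in $\kappa$. By Hoffman's error bound [7], this polytope varies continuously, and hence so does $x(\kappa)$.

**Lemma 4.5.** *For every heavy edge $e$ of $x=x(\kappa)$, there is an edge set $B_e$ with $\kappa(B_e)\le1-x_e$ that meets every segment bypassing $e$, for every path and every marking.*

*Proof.* Since $e$ is heavy, $x_e+\beta_e\le v$. Let $S\ni s$ define a minimum $s$–$t$ cut of $G-e$ under $\kappa$. The net flow out of $S$ is $v$, and at most $\beta_e+x_e$ leaves $S$. So $e$ leaves $S$, and no flow enters $S$.

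Hence every node preceding $\operatorname{tail}(e)$ is in $S$, and no node following $\operatorname{head}(e)$ is in $S$. Take $B_e=\delta(S)\setminus e$. $\square$

The right capacities depend on the repairs, and the repairs depend on the flow. We resolve this with a fixed point.

**Lemma 4.6.** *For every random $s$–$t$ path $P$, there is an acyclic unit flow $x$ with $\mathbb E\,\Phi(x,P)\le\gamma\,\mathbb E\,h(P)$.*

*Proof.* For $\kappa\in[0,\gamma/2]^E$ and a marking $M$ of $x(\kappa)$, consider the vector with entries

$$\tfrac12\,\mathbb E\big[\mathbf 1[e\in P]\,(\gamma-r^{P,M}_e)\big].$$

Let $\Psi(\kappa)\subseteq[0,\gamma/2]^E$ be the convex hull of these vectors over all markings of $x(\kappa)$.

We check that $\Psi$ has a closed graph. There are finitely many node sets, so it suffices to consider a sequence $\kappa^n\to\kappa$ and a set $M$ that is a marking of every $x(\kappa^n)$. Then $M$ is a marking of $x(\kappa)$. An edge that is heavy in the limit is heavy for large $n$. It is then bypassed by the same segments, because arcs with positive flow in the limit have positive flow for large $n$. For every other edge, $(2x_e(\kappa^n)-1)^+\to0$. Thus each $r^{P,M}$ converges to its value at $\kappa$.

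By Kakutani's theorem [8], some $\kappa$ lies in $\Psi(\kappa)$. Let $x=x(\kappa)$, and let $v$ be its value. There is then a random marking $M$, independent of $P$, such that

$$\kappa_e=\tfrac12\,\mathbb E\big[\mathbf 1[e\in P]\,(\gamma-r^{P,M}_e)\big]\qquad\text{for all }e\in E.\tag{5}$$

Since $x\le\kappa$, we have $2x_e+\mathbb E\,r^{P,M}_e\le\gamma\Pr[e\in P]$. If $v=1$, Lemma 4.4 finishes the proof.

Suppose that $v<1$, and let $U\ni s$ define a minimum $s$–$t$ cut under $\kappa$. Then $\kappa(\delta(U))=v$, and no flow enters $U$. The heavy edges with heads in $U$ are therefore $e_1,\dots,e_k$ for some $k$. Marked nodes in $U$ have level at most $k$, and marked nodes outside $U$ have level at least $k$.

Let $\sigma$ be the first segment of $P$ that starts in $U$ and ends outside $U$. Put $Z=r(\sigma)$ and $W=(\gamma-Z)/2$. By (5), every edge set $B$ satisfies

$$\mathbb E\big[W\,\mathbf 1[\sigma\text{ meets }B]\big]\le\kappa(B).\tag{6}$$

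In particular, $\mathbb E\,W\le v$.

For $\tau\in(0,1]$, let $J=\{j:2x_{e_j}-1\ge\tau\}$. If $Z\ge\tau$, then $\sigma$ bypasses $e_j$ for some $j\in J$. The segment starts at level at most $k$ and ends at level at least $k$. So we can take $j$ to be either the largest element of $J$ not exceeding $k$, or the smallest element of $J$ exceeding $k$. Neither index depends on $P$ or $M$. For each, Lemma 4.5 gives a set of capacity at most $(1-\tau)/2$. By (6),

$$\mathbb E\big[W\,\mathbf 1[Z\ge\tau]\big]\le1-\tau .$$

Finally, $1/W=2/\gamma+\int_0^Z2(\gamma-\tau)^{-2}\,d\tau$. Multiplying by $W$ and taking expectations gives

$$1\le\frac{2v}{\gamma}+\int_0^1\frac{2(1-\tau)}{(\gamma-\tau)^2}\,d\tau=\frac{2v}{\gamma}+2\ln\frac{\gamma}{\gamma-1}-\frac2\gamma=1-\frac{2(1-v)}{\gamma}<1,$$

a contradiction. $\square$

*Proof of Theorem 4.3.* Each function $\Phi(\cdot,P)$ is finite, convex and continuous on the convex hull of the incidence vectors of the $s$–$t$ paths. By Lemma 4.6 and the minimax theorem, some $x$ in this hull satisfies $\Phi(x,P)\le\gamma h(P)$ for all $P$. Cancelling directed cycles in the corresponding flow can only decrease $x$, and hence $\Phi(x,P)$. $\square$

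## 5 A matching lower bound

**Theorem 5.1.** *Let capacities be continuous. For every $\varepsilon>0$, there is a network on which every routing table has $\operatorname{cost}(f)>(\rho-\varepsilon)\,\mathrm{OPT}$ for some symmetric demands.*

The network is built from gadgets, in each of which a table must guess which of several free edges will be costly to protect. The optimal solution also has to protect the free edges that it uses itself. We let the cycles that do so run through smaller gadgets, so that the table loses the same factor on them. This recursion converges because $\exp(1/2)<2$.

### 5.1 The network

Fix integers $m\ge2$ and $D\ge0$, and a number $\eta>0$. Let $n=5+5^2+\dots+5^{D+1}$, and choose an integer $R$ with $(R-n)\eta\ge2n$. Put

$$L_j=\Big(1-\frac1{2m}\Big)^{-(m+1-j)}\quad(1\le j\le m+1),\qquad L=L_1 .$$

Then $1=L_{m+1}<\dots<L_1<2$, and $L\to\exp(1/2)$ as $m\to\infty$. Moreover,

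$$\frac{L_j}{2m}=L_j-L_{j+1},\qquad\sum_{j=k}^m\frac{L_j}{2m}=L_k-1.\tag{7}$$

**Gadgets.** A gadget of *tier* $i\in\{0,\dots,D\}$ has *scale* $\theta=(L/5)^i$. It consists of two complete binary trees, with leaves at height 0, roots at height $m+1$, and edges of cost 0. Each node $w$ of height $j\in\{1,\dots,m\}$ is joined to the root of the other tree by a *cross link* of cost $\theta L_j$. We write $e_w$ for the tree edge above $w$.

Label the leaves of each tree by the binary strings that describe their paths from the root. Two leaves of a tree are *twins* if their labels differ in exactly one position and their lowest common ancestor is not the root. Each leaf has one twin meeting it at each height $1,\dots,m$, and each tree has $m2^m$ twin pairs.

**Chains.** A chain of tier $i$ has five *member* gadgets of tier $i$, in a fixed order. Each member has a designated *entry* leaf. Its *exit* is the root of the tree that does not contain the entry. Edges of cost $\eta$, called *connectors*, join the exit of each of the first four members to the entry of the next. The chain is closed as follows.

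* If $i=0$, a fifth connector joins the last exit to the first entry.
* If $i\ge1$, the chain has a *parent* gadget of tier $i-1$, with a designated twin pair. Two more connectors join one twin to the first entry and the other twin to the last exit.

In a gadget of tier $D$, each twin pair is joined by a *plain edge* of cost $\theta L$. Plain edges and connectors are not counted as edges of a gadget.

We require two properties.

1. Every leaf is the entry for exactly one chain, and every twin pair in a tier less than $D$ is designated by exactly one chain.
2. The bipartite incidence graph of gadgets and chains is connected and has girth greater than $2R$.

For the first property, take $5\cdot2^D(5m/2)^i$ gadgets in tier $i$, and match their leaves arbitrarily to the member positions in the chains of that tier.

For the second, label the edges of the resulting incidence multigraph by the generators of a free group. Free groups are residually finite, so there is a finite quotient in which no nonempty reduced word of length at most $2R$ is trivial. A connected component of the corresponding lift has both properties. The graph $G$ that it describes is simple and 2-edge-connected.

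Let $\hat G$ be obtained by deleting the plain edges and contracting every gadget. Each chain becomes a cycle of $\hat G$. By the second property,

$$\text{every cycle of }\hat G\text{ with at most }R\text{ edges is a chain.}\tag{8}$$

An *excursion* of a gadget is a path with distinct ends in the gadget that uses none of its edges and has no inner node in it.

**Lemma 5.2.** *An excursion of a gadget of scale $\theta$ costs at least $\theta L$. If its ends lie in different trees, it costs at least $2\theta L$.*

*Proof.* We use induction on the number of edges, for all gadgets at once. The claim holds for a plain edge. It also holds for an excursion with more than $R$ connectors, since $R\eta\ge4$.

In the remaining case, the connectors form a closed trail in $\hat G$ that visits the given gadget once. By (8), the only cycles in this trail are chains, so its edges form a cactus. The excursion therefore follows all connectors of one chain at the gadget, in cyclic order.

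For every other gadget that is a member of this chain, the excursion contains a subpath between the entry and the exit, and these subpaths are edge-disjoint. Each subpath passes from one tree of the member to the other, by a cross link or by a shorter excursion. By induction, it costs at least the scale of the member.

If the given gadget is the parent, the ends are twins and the cost is at least $5\cdot\theta L/5=\theta L$. If it is a member, the cost is at least $4\theta\ge2\theta L$. $\square$

### 5.2 Random demands

Activate one chain of tier 0, chosen uniformly at random. The members of an active chain are active. Active chains and gadgets of tier $i$ have *weight* $\omega=2^{-i}$.

Consider an active gadget with entry $t$. Choose independently and uniformly a twin pair $\{s_1,s_2\}$ in the tree that does not contain $t$. Let $w$ be the lowest common ancestor of the twins, and let $j$ be its height. Create the following demands, in both directions:

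* $\omega/2$ between $s_1$ and $t$, and $\omega/2$ between $s_2$ and $t$;
* $\omega$ between the ends of $e_w$.

If the tier is less than $D$, activate the chain of $\{s_1,s_2\}$.

By the girth condition, no gadget is activated twice, so exactly $n$ gadgets are active. By induction on the tier, all chains of a tier are equally likely to be active. Hence the entry of a gadget, given that the gadget is active, is uniform over its leaves. The height $j$ is uniform on $\{1,\dots,m\}$, so (7) gives $\mathbb E\,L_j=2(L-1)$. Put

$$\Omega=\sum_{\text{active gadgets}}\omega\theta=5\sum_{i=0}^D(L/2)^i\ge5.$$

We bound the optimum by constructing a solution. In each active gadget, route the twin demands up to $w$, over the cross link of $w$, and down to $t$. Route the third demand on $e_w$.

For each active chain, take the following cycle, with the weight of the chain. It uses the connectors of the chain. In each member, it goes from the entry up to the root, over the cross link to $w$, and up to the exit. In the parent, if there is one, it follows the tree path between the twins. For each active gadget of tier $D$, take also the cycle formed by the tree path and the plain edge between its chosen twins, with weight $\omega/2$.

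These cycles dominate the load. Each cross link that is used has load $\omega$ and slack $\omega$. By (4),

$$\mathbb E\,\mathrm{OPT}\le(4L-4)\,\Omega+5(L/2)^{D+1}+6n\eta.\tag{9}$$

### 5.3 Pricing the flow of a table

For each outcome, define $\alpha\in\mathbb R^E$ as follows. In an active gadget with chosen node $w$ of height $j$, put

* $\alpha_e=-\theta L_j$ on $e_w$;
* $\alpha_e=\theta L_j$ on the cross links of $w$ and of its descendants;
* $\alpha_e=0$ on the other edges of the gadget.

Put $\alpha_e=0$ on the connectors of active chains, and $\alpha_e=h_e$ on all remaining edges. Then $\alpha\le h$.

**Lemma 5.3.** *Every cycle $C$ of $G$ satisfies $\alpha(C)\ge0$.*

*Proof.* We may assume that $C$ contains a negative edge. Cut $C$ at all nodes that belong to active gadgets. Each piece is an edge of an active gadget, a connector of an active chain, or a path on which $\alpha=h$.

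Suppose that a piece of the third kind joins two different active gadgets. In $\hat G$, these gadgets are also joined by a path of at most $n$ connectors of active chains. Together they contain a cycle that is not a chain. By (8), the piece costs at least $(R-n)\eta\ge2n$. This exceeds the total magnitude of all negative entries of $\alpha$, so $\alpha(C)\ge0$.

Otherwise, every piece of the third kind is an excursion of an active gadget. Suppose that $C$ contains the negative edge $e_w$ of a gadget $\Gamma$. Let $X$ consist of the subtree rooted at $w$ and all nodes of the active gadgets that descend from $\Gamma$.

The edge $e_w$ has exactly one end in $X$, so some other piece does too. That piece can only be a cross link of $\Gamma$ from the subtree of $w$, or an excursion of $\Gamma$. By Lemma 5.2, its $\alpha$-value is at least $\theta L_j$ in either case. Different gadgets are assigned different pieces, so $\alpha(C)\ge0$. $\square$

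*Proof of Theorem 5.1.* Fix a table, and put $\ell=2h-\alpha\ge h$. If $u\in K$ and $u\ge F$, then Lemma 5.3 gives $h\cdot u\ge(h-\alpha)\cdot u\ge(h-\alpha)\cdot F$. By (4),

$$\operatorname{cost}(f)\ge\ell\cdot F.$$

Each unordered pair contributes to $F$ its demand times an average of paths, and this average does not depend on the outcome. We bound the $\ell$-lengths of these paths. Any path between two nodes of a gadget consists of edges of the gadget and excursions of it.

First consider the demand between the ends of $e_w$. Its path leaves the subtree of $w$ by $e_w$, by a cross link, or by an excursion. Each has $\ell$-length at least $\theta L_j$. These demands contribute at least $2(L-1)\Omega$ in expectation.

Now fix leaves $s$ and $t$ in different trees of a gadget, and condition on $d_{st}>0$. The chosen node $w$ is then uniform over the $2m$ ancestors of $s$ and $t$ at heights $1,\dots,m$. Let $\bar\ell$ be the conditional expectation of $\ell$.

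For a node $i$ in the tree of $s$, let $k(i)$ be the larger of 1 and the height of the lowest common ancestor of $i$ and $s$. Put $\pi(i)=-\theta L_{k(i)}$. In the tree of $t$, define $k(i)$ with respect to $t$, and put $\pi(i)=\theta L_{k(i)}$. We claim that the $\bar\ell$-length of every edge and every excursion of the gadget is at least the change in $\pi$ between its ends.

* The tree edge above an ancestor of $s$ or $t$ at height $j\in\{1,\dots,m\}$ has length $\theta L_j/(2m)=\theta(L_j-L_{j+1})$, which equals the change. Across all other tree edges, $\pi$ is constant.
* For the cross link of a node $i$ of height $j$, let $k=k(i)\ge j$. By (7), its length is $\theta\big(2L_j-(L_k-1)\big)\ge\theta(L_k+1)$. The last expression equals the change.
* Along an excursion, $\pi$ changes by at most $\theta(L-1)$ if the ends lie in the same tree, and by at most $2\theta L$ otherwise. Lemma 5.2 applies, since $\bar\ell\ge h$.

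So every $s$–$t$ path has $\bar\ell$-length at least $\pi(t)-\pi(s)=2\theta L$. The demands between leaves contribute at least $2L\Omega$ in expectation. Altogether,

$$\mathbb E\operatorname{cost}(f)\ge(4L-2)\,\Omega.\tag{10}$$

Choose $m$ large, then $D$ large, and then $\eta$ small. The ratio of the bounds (10) and (9) approaches

$$\frac{4\exp(1/2)-2}{4\exp(1/2)-4}=\rho.$$

For suitable parameters, some outcome therefore has $\operatorname{cost}(f)>(\rho-\varepsilon)\,\mathrm{OPT}$. $\square$

## 6 Conclusions

We determined the worst-case cost of routing before protecting with directed cycles. The hierarchical scheme of [2] can cost arbitrarily close to three times the integrated optimum. Adding the two flows on each link in the first stage reduces the factor to two. For symmetric demands and continuous capacities, the best guarantee of a routing table is exactly $\rho\approx1.7707$. If capacities must be integer, rounding up shows that the same table costs at most $\rho\,\mathrm{OPT}+h(E)$.

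Two questions remain. The flow in Theorem 4.3 can be found from a linear program of exponential size, one for each pair of nodes, but we do not know how to find it in polynomial time. For demands that need not be symmetric, with continuous capacities, Theorems 3.2 and 5.1 place the best guarantee of a table between $\rho$ and 2. Its exact value is open.
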